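# Drift-Free Diffusion Learning under Unknown Participation: The Exact Memory Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents take part in diffusion learning only intermittently, the network drifts toward the data of those that are available most often. The drift can be cancelled if the activation probabilities are known. This paper asks how much memory a linear time-invariant algorithm needs to cancel it, from every initial state, when the participation law is unknown. For models in $\mathbb R^M$, we show that $n_k$ real numbers at agent $k$ suffice if and only if the network supports a directed multigraph with out-degrees at most $n_k$ in which $M$ arcs leave every nonempty proper set of agents. When this condition holds, a coded diffusion algorithm with local updates is mean-square stable around the true minimizer. When it fails, no linear algorithm has smaller worst-case drift than the estimate zero. For agents that store only their model, are activated independently, and update link by link, scalar weights can remove the drift exactly on Hamiltonian graphs. Matrix weights can remove it, in suitable dimensions, exactly when the Held–Karp relaxation is feasible.

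**Index Terms:** diffusion learning, partial agent participation, local updates, memory lower bounds, network coding, Hamiltonian cycles.

## I. Introduction

Decentralized learning allows edge devices to train a common model by exchanging estimates with their neighbors. Diffusion strategies [2] suit such devices well. Each agent stores one model, applies fixed linear combinations, and forgets its initial state, so the network recovers on its own from resets and numerical errors.

Edge devices are also frequently unavailable. Building on the asynchronous model of [3], Rizk, Yuan and Sayed [1] studied diffusion in which agent $k$ is active with probability $q_k$, performs $T$ local updates, and combines with its active neighbors. The iterates then approach the minimizer of $\sum_k q_kJ_k$ rather than that of $\sum_kJ_k$, where $J_k$ is the risk of agent $k$. The correction proposed in [1] divides the step-sizes by $q_k$, which must therefore be known.

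Three kinds of remedy are available for unknown participation. The first adapts the weights to the activation history [4], [5], so the coefficients are no longer fixed. The second tracks the sum of the gradients through a conserved quantity [6], [7], which must be initialized correctly and never corrupted. The third keeps fixed coefficients and arbitrary initialization, but stores one vector per neighbor. It includes server-side gradient tables [8], buffered asynchronous diffusion [9], and asynchronous relaxed ADMM [10], and it is the work closest to ours. An informal argument that per-neighbor variables are needed for robust ADMM appears in [10, Remark 4].

This leaves a basic question. Could a better choice of fixed weights remove the drift in [1], with no additional memory? If not, how much memory is necessary? We are not aware of earlier work on this question. The minimal-lifting bounds of [11] concern total memory when all agents are active. The order-independent gossip processes of [12] average initial states and have no persistent input.

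The contributions of this paper are as follows.

- We determine, for every graph and model dimension, exactly which memory allocations admit a drift-free linear algorithm under unknown participation.
- We construct an algorithm for every such allocation. On a $d$-regular, $d$-edge-connected graph it stores one vector per agent when $d$ divides $M$, where [9] and [10] store at least $d$. Our bound on its first-order mean-square deviation (MSD) involves neither $T$ nor the heterogeneity of the data.
- We settle the case of no additional memory under the independent activations of [1]. The answer depends on the dimension: the Petersen graph cannot learn one parameter without drift, but it can learn two.
- We show that nonlinear algorithms that come to rest, continuously in the data, can reduce the largest memory by less than three vectors.

**Notation.** Random quantities are in boldface, and $\mathrm{col}\{\cdot\}$ stacks vectors. Norms are Euclidean or spectral. For a set $W$ of agents, $n(W)=\sum_{k\in W}n_k$.

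## II. Problem Setup and Linear Rules

A connected graph $G$ joins $K\ge3$ agents, which seek

$$
w^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\boldsymbol\omega_k).
\tag{1}
$$

Here $\boldsymbol\omega_k$ is a uniform sample from the finite dataset of agent $k$. Time is divided into blocks, and $\boldsymbol S_i$ is the set of agents active in block $i$. A *group* $\alpha$ is a single agent or the two ends of a link. We write $q_\alpha=\mathbb P(\alpha\subseteq\boldsymbol S_i)$.

**Assumption 1 (Participation).** The sets $\boldsymbol S_i$ are i.i.d. and independent of the samples, and $q:=\min_\alpha q_\alpha>0$.

Let $\mathcal P_{\rm all}$ be the family of all such laws. Let $\mathcal P_{\rm ind}$ be the subfamily in which agents are activated independently, with probabilities $q_k\in(0,1)$.

**Assumption 2 (Risks and losses).** Each $J_k$ is $\nu$-strongly convex, and each $Q_k(\cdot\,;\omega)$ has a $\delta$-Lipschitz gradient.

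Gradient noise and heterogeneity are measured by $\sigma^2=\sum_k\sigma_k^2$ and $\zeta^2=\sum_k\zeta_k^2$, where

$$
\sigma_k^2=\mathbb E\|\nabla Q_k(w^\star;\boldsymbol\omega_k)-\nabla J_k(w^\star)\|^2,\qquad \zeta_k=\|\nabla J_k(w^\star)\|.
$$

Our lower bounds use only the *test problem* $Q_k=J_k=\frac12\|w-\theta_k\|^2$, whose solution is the average of the $\theta_k$.

**Definition 1 (Linear rule).** A rule has memory $n=(n_1,\dots,n_K)$ if agent $k$ carries a state $x_k\in\mathbb R^{n_k}$ from one block to the next. It is *linear* if, on the test problem, the stacked state and the estimates obey

$$
\boldsymbol x_{i+1}=\boldsymbol x_i-E_{\boldsymbol S_i}\boldsymbol x_i+\Gamma_{\boldsymbol S_i}\theta,\qquad
\boldsymbol w_{k,i}=R_k\boldsymbol x_{k,i}+L_k\theta_k,
\tag{2}
$$

where the $(k,\ell)$ blocks of $E_S$ and $\Gamma_S$ vanish unless $k,\ell\in S$. It is *additive* if, moreover,

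$$
E_S=\sum_{\alpha\subseteq S}E^\alpha,\qquad \Gamma_S=\sum_{\alpha\subseteq S}\Gamma^\alpha,
$$

where the sums run over groups and the $(k,\ell)$ blocks of $E^\alpha,\Gamma^\alpha$ vanish unless $k,\ell\in\alpha$.

The matrices are otherwise arbitrary. They may have entries of either sign and may depend on $G$, on the step-size $\mu$, and on $T$. They may not depend on the participation law. In an additive rule, each active agent and each active link makes its own contribution to the update.

**Definition 2 (Drift).** Consider test problems in which one agent holds $\theta_k=Ku$, with $\|u\|=1$, and the others hold zero, so that $w^\star=u$. For a family $\mathcal P$ of laws, let

$$
\operatorname{Drift}(\mathcal P)=\sup\ \limsup_{i\to\infty}\|\mathbb E\boldsymbol w_{v,i}-u\|.
\tag{3}
$$

The supremum runs over laws in $\mathcal P$, initial states, agents $v,k$, and unit vectors $u$. We set the drift to infinity if $\mathbb E\boldsymbol x_i$ is unbounded in any of these cases.

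The constant estimate zero has drift one.

**Definition 3 (Feasible memory).** The allocation $n$ is *feasible* if there is a directed multigraph on the agents such that:

1. every arc runs along a link of $G$;
2. at most $n_k$ arcs leave agent $k$;
3. at least $M$ arcs leave every nonempty proper set of agents.

## III. Algorithm Development

### A. One equation per stored number

Suppose the agents lie on a cycle. Whenever $k$ and $k+1$ are both active, let agent $k$ subtract from its model a multiple of

$$
r_k=w_k-w_{k+1}+\mu\nabla J_k(w_k).
$$

The expected update vanishes exactly when every $r_k$ vanishes, whatever the activation probabilities. Summing these equations gives $\sum_k\nabla J_k(w_k)=0$, with equal weights. This is an asynchronous relative of the incremental method [13].

The probabilities cancel because there are exactly as many equations as stored numbers. We now reproduce this property without a spanning cycle, by sending different linear combinations of the coordinates over different links.

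### B. Codes

Let $n$ be feasible. Add arcs until exactly $n_k$ leave each agent $k$, so that there are $N=\sum_kn_k$ arcs. Since $n_k\ge M$, we can split the state as $x_k=\mathrm{col}\{w_k,h_k\}$, with $h_k\in\mathbb R^{n_k-M}$. Fix a set $O_k$ of $M$ arcs leaving $k$.

Assign to each arc $e=(k\to\ell)$ vectors $a_e\in\mathbb R^M$ and $b_e\in\mathbb R^{n_k-M}$. Define $A\in\mathbb R^{N\times N}$ by

$$
(Ax)_e=a_e^{\mathsf T}(w_k-w_\ell)+b_e^{\mathsf T}h_k.
\tag{4}
$$

Let $\mathcal I\in\mathbb R^{N\times M}$ map $w$ to the state with all $w_k=w$ and all $h_k=0$. Then $A\mathcal I=0$.

We call $A$ a *code* if, for every $k$, its $N-M$ rows outside $O_k$ are linearly independent. A code has rank $N-M$. Let the columns of $Y\in\mathbb R^{N\times M}$ be an orthonormal basis of $\ker A^{\mathsf T}$, and let $Y_k$ consist of the rows of $Y$ in $O_k$. With $s$ the smallest positive singular value of $A$, define

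$$
(Uz)_k=\mathrm{col}\{Y_k^{-1}z_{O_k},0\},\qquad
V=A^{\mathsf T}+\epsilon U,\qquad \epsilon=\frac{s}{2\|U\|}.
\tag{5}
$$

These matrices satisfy $UY=\mathcal I$ and $VY=\epsilon\mathcal I$. We write $z^\perp=(I-YY^{\mathsf T})z$.

**Lemma 1 (Existence of codes).** *If $n$ is feasible, almost every choice of $\{a_e,b_e\}$ is a code. For every code, the matrices $Y_k$ and $V$ are invertible, and*

$$
z^{\mathsf T}AVz\ge\tfrac12s^2\|z^\perp\|^2\quad\text{for all }z.
\tag{6}
$$

*Proof.* See Appendix A. ∎

### C. Coded diffusion

The code is chosen once, from the graph and the allocation alone. The algorithm also uses a relaxation parameter $\eta>0$.

**Algorithm 1: Coded diffusion with local updates.** Start from arbitrary states. In each block:

1. Each active agent $k$ runs $T$ stochastic gradient steps of size $\mu$ from $w_k$, ending at $\psi_k$. It forms $t_k=Y_k^{-\mathsf T}(w_k-\psi_k)$, whose entries are indexed by $O_k$, and sets $t_{k,e}=0$ for its other outgoing arcs.
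2. On each arc $e=(k\to\ell)$ with both ends active, $\ell$ sends the scalar $a_e^{\mathsf T}w_\ell$, and $k$ returns the scalar
$$r_e=a_e^{\mathsf T}(w_k-w_\ell)+b_e^{\mathsf T}h_k+t_{k,e}.$$
On all other arcs, $r_e$ is taken to be zero.
3. Each active agent updates
$$
w_k\leftarrow w_k-\eta\Big(\sum_{e\text{ leaving }k}a_er_e-\sum_{e\text{ entering }k}a_er_e+\epsilon Y_k^{-1}r_{O_k}\Big),
$$
$$
h_k\leftarrow h_k-\eta\sum_{e\text{ leaving }k}b_er_e.
$$

This is an additive rule with memory $n$.

## IV. Relation with Existing Algorithms

**Diffusion with partial participation.** In [1], an active agent sets $w_k\leftarrow\psi_k+\sum_\ell a_{\ell k}(\psi_\ell-\psi_k)$, with scalar weights $a_{\ell k}$ and the sum taken over its active neighbors. On the test problem, $\psi_k$ is linear in $(w_k,\theta_k)$. The rule is therefore additive with $n_k=M$, as is every retuning of its weights and step-sizes.

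**Per-neighbor storage.** When run over the active links, the methods of [8]–[10] are linear rules, because gradient and proximal steps are linear on the test problem. Our lower bounds apply to them. They also offer guarantees that we do not claim: [9] tolerates delays, and [10] is exact and tolerates packet loss.

**Adaptive weights and tracking.** The weights in [4], [5] depend on the activation history, so those methods are outside Definition 1. Tracking methods rely on a particular initialization and do not meet the requirement in (3). Our lower bounds do not restrict these two approaches.

**Coded consensus.** Consensus through low-dimensional projections on the links appears in [14, Sec. 8.5]. The generic-rank argument in Lemma 1 follows the method of algebraic network coding [15] and body-and-bar rigidity [16]. The new ingredient is the matrix $V$. It makes the equilibrium independent of the participation law while preserving stability for every law.

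## V. Stability Analysis

Write $\gamma=\mu T$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\nu,\delta,K$ and the code parameters $s,\|A\|,\|U\|$.

We first describe the local updates. Let $\phi_T$ and $\boldsymbol\psi_T$ result from $T$ exact and $T$ stochastic gradient steps of agent $k$, both started at $w$. Define

$$
g_k(w)=\frac{w-\phi_T}{\gamma},\qquad \boldsymbol\xi_k=\frac{\phi_T-\boldsymbol\psi_T}{\gamma}.
$$

**Lemma 2 (Local updates).** *Under Assumption 2, let $\gamma\delta\le1$. Then $g_k$ is $\delta$-Lipschitz and $\nu/2$-strongly monotone, and*

$$
\|g_k(w^\star)-\nabla J_k(w^\star)\|\le\delta\gamma\zeta_k.
\tag{7}
$$

*Moreover, with $v_k=\sigma_k^2+\gamma^2\zeta_k^2+\|w-w^\star\|^2$,*

$$
\mathbb E\|\boldsymbol\xi_k\|^2\le Cv_k/T,\qquad
\|\mathbb E\boldsymbol\xi_k\|^2\le C\gamma^2v_k/T.
\tag{8}
$$

*Proof.* See Appendix B. ∎

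**Theorem 1 (Mean-square stability without drift).** *Fix a code. There are $\eta,\gamma_0>0$, depending on the same quantities as $c$ and $C$, such that the following holds under Assumptions 1 and 2 whenever $\gamma\le\gamma_0$. There is a point $x^\mu$, independent of the participation law and of the initial state, with*

$$
\|x^\mu-\mathcal Iw^\star\|\le C\gamma\zeta,
\tag{9}
$$

*and the iterates of Algorithm 1 satisfy*

$$
\mathbb E\|\boldsymbol x_i-x^\mu\|^2\le
\frac Cq\Big[(1-cq\gamma)^i\|x_0-x^\mu\|^2+\mu(\sigma^2+\gamma^2\zeta^2)\Big].
\tag{10}
$$

*With exact gradients, the second term in the brackets is absent. In particular, $\operatorname{Drift}(\mathcal P_{\rm all})\le C\mu T$.*

*Proof.* See Appendix C. ∎

**Remark 1 (Local updates and heterogeneity).** As in [1], [2], define the MSD as the first-order term in $\mu$ of the steady-state error, here with an upper limit as $\mu\to0$. Measured from $w^\star$, it is at most $C\mu\sigma^2/q$, for every $T$ and $\zeta$. The expression in [1, Theorem 5 and Remark 1] is measured from the drifted minimizer and depends on both $T$ and the heterogeneity. Note also that no bound on $q$ is needed to choose $\eta$ or $\mu$.

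## VI. Performance Limits

### A. Unknown participation law

**Theorem 2 (Necessity of feasible memory).** *Suppose $n$ is not feasible.*

*(a) Every linear rule with memory $n$ has $\operatorname{Drift}(\mathcal P_{\rm all})\ge1$.*

*(b) Let $\mathcal P$ be a family whose vectors $(q_\alpha)$ form a set with nonempty interior. There is $\beta_0>0$, depending only on $G,M,n,\mathcal P$, such that every additive rule with memory $n$ has $\operatorname{Drift}(\mathcal P)\ge\beta_0$.*

*Proof.* See Appendix D. ∎

Part (b) applies to any neighborhood of a law in $\mathcal P_{\rm ind}$. Indeed, the probabilities $\mathbb P(S\subseteq\boldsymbol S_i)$, $S\ne\emptyset$, are affine coordinates on the simplex of laws, and such a law is an interior point. Thus the obstruction persists when the probabilities are almost known and the correlations are arbitrarily weak. Reducing the step-size does not remove it.

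Theorems 1 and 2(a) together give the main result.

**Corollary 1 (Exact memory requirement).** *The infimum of $\operatorname{Drift}(\mathcal P_{\rm all})$ over linear rules with memory $n$ is $0$ if $n$ is feasible, and $1$ otherwise.*

To describe large models, let $\tau(G)$ be the value of the following linear program, which has one variable for each direction of each link:

$$
\min_{y\ge0}\ \max_k\sum_\ell y_{k\ell}
\quad\text{subject to}\quad
\sum_{k\in W,\ \ell\notin W}y_{k\ell}\ge1\ \text{ for all nonempty proper }W.
\tag{11}
$$

**Corollary 2 (Large models).** *The smallest feasible value of $\max_kn_k$ lies between $\tau(G)M$ and $\tau(G)M+C_G$, where $C_G$ depends only on $G$. The upper bound is attained by direct sums of copies of two fixed codes.*

*Proof.* Dividing arc multiplicities by $M$ gives a point of (11), and hence the lower bound. For the upper bound, take a rational optimizer with denominator $m$. By Lemma 1 it yields a code in dimension $m$. A spanning tree with each link directed both ways yields a code in dimension one. A direct sum of codes is a code. Writing $M=jm+r$ with $0\le r<m$, use $j$ copies of the first code and $r$ copies of the second. ∎

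In particular, neither the number of distinct coefficients nor the constants in Theorem 1 need grow with $M$.

### B. Independent participation

Under $\mathcal P_{\rm ind}$, the link probabilities are tied together by $q_{\{k,\ell\}}=q_kq_\ell$. An additive rule with no additional memory cannot exploit this structure.

**Theorem 3 (Independent activations).** *Suppose an additive rule with memory $n$ has $\operatorname{Drift}(\mathcal P_{\rm ind})<1$.*

*(a) If $Z$ is a set of pairwise nonadjacent agents and $\partial Z$ is the set of their neighbors, then $n(\partial Z)\ge M|Z|$.*

*(b) If $n_k=M$ for all $k$, then $n$ is feasible.*

*Proof.* See Appendix E. ∎

The Held–Karp, or subtour, polytope of $G$ [17] consists of the nonnegative link weights with total $2$ at each vertex and at least $2$ across each cut.

**Corollary 3 (No additional memory).** *Consider additive rules with $n_k=M$ for all $k$, under $\mathcal P_{\rm ind}$.*

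*(a) The drift can be made arbitrarily small if the Held–Karp polytope of $G$ contains a point whose coordinates are multiples of $1/M$. Otherwise the drift is at least one.*

*(b) With scalar weights, meaning that every block in (2) is a multiple of $I_M$, the drift can be made arbitrarily small if $G$ is Hamiltonian. Otherwise it is at least one.*

*Proof.* Suppose $n_k=M$ is feasible. The multigraph has at most $KM$ arcs, and at least $M$ enter each agent. Hence all in-degrees and out-degrees equal $M$. Forgetting directions and dividing the multiplicities by $M$ gives the required point.

Conversely, $M$ times such a point is a $2M$-regular multigraph with at least $2M$ edges in each cut. An Eulerian orientation sends half of each cut in each direction, so $n$ is feasible. Part (a) now follows from Theorems 1 and 3(b).

A rule with scalar weights consists of $M$ copies of a rule in dimension one. The integer points of the polytope are the Hamiltonian cycles, which gives (b). ∎

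It is therefore NP-complete to decide whether scalar weights can remove the drift. Whether matrix weights can remove it in some dimension is a linear programming question.

**Remark 2 (Role of additivity).** Theorem 3 fails for general linear rules. Let each agent perform a combine-then-adapt diffusion step only when it and all its neighbors are active. This multiplies each row of the synchronous mean increment by a positive probability, and so preserves the synchronous limit. However, an agent of degree $d$ must then wait for $d+1$ simultaneous activations.

### C. Nonlinear rules

Now let the activation of a group change its members' states by an arbitrary fixed function of their states and data. Let $w_k$ be an arbitrary function of $(x_k,\theta_k)$. A state is *at rest* for $\theta$ if no activation of a group changes it.

**Theorem 4 (Rules that come to rest).** *Suppose that, on the test problem, there is a continuous map $\theta\mapsto x(\theta)$ with $x(\theta)$ at rest for $\theta$. Suppose also that every state at rest for $\theta\ne0$ satisfies*

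$$
\max_v\|w_v-w^\star\|<\frac1K\max_k\|\theta_k\|.
\tag{12}
$$

*If removing a nonempty set $W$ of agents leaves $p$ components, then $n(W)\ge pM$. Consequently, there is a feasible allocation whose largest entry is less than $\max_kn_k+3M$.*

*Proof.* See Appendix F. ∎

## VII. Examples

**Trees.** Each link is a cut, so it needs $M$ arcs in each direction. An allocation is feasible exactly when $n_k\ge M\deg(k)$ for all $k$. One vector per neighbor is therefore optimal on trees. On a star, Theorem 3(a) shows that an additive rule needs $K-1$ vectors at the hub even under independent participation.

**Several servers.** Let $a$ servers each be linked to the same $b\ge a$ devices. Every device needs $M$ incoming arcs, so $\tau\ge b/a$. Every cut has at least $a$ links, so $y\equiv1/a$ attains this value. Each server thus needs $b/a$ vectors, up to a bounded number of scalars, although it has $b$ neighbors. By Theorem 3(a), additive rules can do no better under independent participation.

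**Regular networks.** If $G$ is $d$-regular and $d$-edge-connected, then $y\equiv1/d$ gives $\tau=1$. When $d$ divides $M$, each agent stores only its model and sends at most $2M$ scalars per block.

**The Petersen graph.** This graph is not Hamiltonian. With no additional memory, every additive rule has drift at least one when $M=1$, and so does every additive rule with scalar weights in any dimension.

The graph is cubic and has girth five, so every cut with at least two vertices on each side has at least four links. Multiplicity two on a perfect matching and one elsewhere therefore meets Corollary 3(a) for $M=2$. Multiplicity two on all links meets it for $M=3$. Sums of these cover every $M\ge2$. Thus two unrelated scalar problems can be solved together without drift, although neither can be solved alone with its share of the memory.

## VIII. Conclusion

The memory that a linear rule needs to remove participation drift is determined by a cut condition on the network, and coded diffusion attains it. With no additional memory, the condition becomes Hamiltonicity for scalar weights and its Held–Karp relaxation for matrix weights.

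Two matters are not settled here. When activations are known to be exactly independent and additional memory is allowed, Theorems 1 and 3(a) give bounds that need not coincide. We have also not optimized the conditioning of the codes, which governs the constants in Theorem 1.

## Appendix A: Proof of Lemma 1

We use Edmonds' theorem [18]: if at least $M$ arcs leave every nonempty set of vertices not containing $r$, then there are $M$ arc-disjoint spanning trees directed toward $r$.

Fix an agent $r$ and take such trees. They use $M$ outgoing arcs at each $k\ne r$ and none at $r$. On the arcs of the $j$th tree, let $a_e$ be the $j$th coordinate vector and let $b_e=0$. Each agent $k$ has $n_k-M$ outgoing arcs that lie neither in a tree nor in $O_r$. On these, let $a_e=0$ and let the $b_e$ be distinct coordinate vectors.

For this choice, the equations $(Ax)_e=0$, $e\notin O_r$, force $h_k=0$ and $w_k=w_r$ for all $k$. These $N-M$ rows are therefore independent, so one of their maximal minors is a nonzero polynomial in $\{a_e,b_e\}$. The product of these $K$ polynomials, one for each $r$, is nonzero almost everywhere. This proves the first claim.

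Let $A$ be a code. If $Y_ku=0$, then $Yu$ is a linear dependence among the rows outside $O_k$, so $u=0$. Hence $Y_k$ is invertible.

Write $z=Yu+z^\perp$. Since $A^{\mathsf T}Y=0$ and $AVY=\epsilon A\mathcal I=0$,

$$
z^{\mathsf T}AVz\ge\|A^{\mathsf T}z^\perp\|\big(\|A^{\mathsf T}z^\perp\|-\epsilon\|U\|\|z^\perp\|\big).
$$

Using $\|A^{\mathsf T}z^\perp\|\ge s\|z^\perp\|$ gives (6). Finally, $Vz=0$ implies $z^\perp=0$ by (6), and then $\epsilon\mathcal Iu=0$. Thus $z=0$. ∎

## Appendix B: Proof of Lemma 2

Since $\mu\delta\le1$, an exact gradient step is $(1-\mu\nu)$-Lipschitz. The identity $g_k(w)=T^{-1}\sum_{t=0}^{T-1}\nabla J_k(\phi_t)$ then shows that $g_k$ is $\delta$-Lipschitz. Its definition shows that it is strongly monotone with constant

$$
\frac{1-(1-\mu\nu)^T}{\gamma}\ge\frac{1-e^{-\gamma\nu}}{\gamma}\ge\frac\nu2.
$$

A gradient step moves $w^\star$ by $\mu\zeta_k$. Hence $\|\phi_t-w^\star\|\le\|w-w^\star\|+\gamma\zeta_k$ for $t\le T$. Taking $w=w^\star$ gives (7).

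The variance of the stochastic gradient at a point $\psi$ is at most $2\sigma_k^2+2\delta^2\|\psi-w^\star\|^2$. Since the gradient noise is conditionally centered, $d_t=\mathbb E\|\boldsymbol\psi_t-\phi_t\|^2$ satisfies

$$
d_{t+1}\le(1+4\mu^2\delta^2)d_t+C\mu^2v_k,\qquad d_0=0.
$$

As $(1+4\mu^2\delta^2)^T\le e^4$, we obtain $d_t\le C\mu^2Tv_k=C\gamma^2v_k/T$ for $t\le T$. This gives the first bound in (8). The second follows from

$$
\mathbb E\boldsymbol\xi_k=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\nabla J_k(\boldsymbol\psi_t)-\nabla J_k(\phi_t)\big],
$$

whose squared norm is at most $\delta^2\max_td_t$. ∎

## Appendix C: Proof of Theorem 1

Take $\gamma_0\le\min\{1,1/\delta\}$. Let $g(x)$ have blocks $\mathrm{col}\{g_k(w_k),0\}$, and stack the $\boldsymbol\xi_k$ in the same way. For the analysis, draw samples for the inactive agents as well.

Let $\boldsymbol\Lambda_i$ be the diagonal matrix indicating the arcs with both ends active. In the coordinates $z=V^{-1}x$, Algorithm 1 reads

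$$
\boldsymbol z_{i+1}=\boldsymbol z_i-\eta\boldsymbol\Lambda_i\boldsymbol r_i,\qquad
\boldsymbol r_i=F(\boldsymbol z_i)+\gamma U^{\mathsf T}\boldsymbol\xi,
\tag{13}
$$

where

$$
F(z)=AVz+\gamma U^{\mathsf T}g(Vz).
$$

The map $F$ does not depend on the participation law, and $\boldsymbol\Lambda_i$ is independent of $(\boldsymbol z_i,\boldsymbol r_i)$.

**Monotonicity.** Let $\tilde z=z-z'=Yu+\tilde z^\perp$, and put

$$
\mathcal E(\tilde z)=\|\tilde z^\perp\|^2+\gamma\|\tilde z\|^2.
$$

Let $\tilde w$ collect the model components of $V\tilde z$, and let $\tilde g=g(Vz)-g(Vz')$. Since $\epsilon U\tilde z=V\tilde z-A^{\mathsf T}\tilde z^\perp$, Lemma 2 gives

$$
\epsilon(U\tilde z)^{\mathsf T}\tilde g
\ge\frac\nu2\|\tilde w\|^2-\delta\|A\|\|\tilde z^\perp\|\|\tilde w\|
\ge\frac\nu4\|\tilde w\|^2-C\|\tilde z^\perp\|^2.
$$

Also, $V\tilde z=\epsilon\mathcal Iu+V\tilde z^\perp$, so $\|\tilde w\|^2\ge\frac12\epsilon^2K\|u\|^2-\|V\|^2\|\tilde z^\perp\|^2$. Together with (6), this yields

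$$
\tilde z^{\mathsf T}\big(F(z)-F(z')\big)
\ge\big(\tfrac12s^2-C\gamma\big)\|\tilde z^\perp\|^2+c\gamma\|u\|^2
\ge c_1\mathcal E(\tilde z)
\tag{14}
$$

for a constant $c_1>0$, once $\gamma_0$ is small. Since $AV\tilde z=AV\tilde z^\perp$, we also have

$$
\|F(z)-F(z')\|^2\le C\|\tilde z^\perp\|^2+C\gamma^2\|\tilde z\|^2\le C\mathcal E(\tilde z).
\tag{15}
$$

Thus $F$ is Lipschitz and strongly monotone, and it has a unique zero $z^\mu$. Set $x^\mu=Vz^\mu$.

**Location of the equilibrium.** Let $z^\star=\epsilon^{-1}Yw^\star$, so that $Vz^\star=\mathcal Iw^\star$. Write $\tilde z=z^\star-z^\mu=Yu+\tilde z^\perp$. By (7) and $\sum_k\nabla J_k(w^\star)=0$,

$$
\Big\|\sum_kg_k(w^\star)\Big\|\le C\gamma\zeta,\qquad \|g(\mathcal Iw^\star)\|\le2\zeta.
\tag{16}
$$

Using (14) and $UY=\mathcal I$, we obtain

$$
c_1\mathcal E(\tilde z)\le
\gamma u^{\mathsf T}\sum_kg_k(w^\star)+\gamma(U\tilde z^\perp)^{\mathsf T}g(\mathcal Iw^\star)
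\le C\gamma\zeta\sqrt{\mathcal E(\tilde z)}.
$$

Hence $\|\tilde z^\perp\|\le C\gamma\zeta$. With $\bar w=w^\star-\epsilon u$, it follows that $\|x^\mu-\mathcal I\bar w\|\le C\gamma\zeta$.

The identity $Y^{\mathsf T}F(z^\mu)=0$ says that $\sum_kg_k(w_k^\mu)=0$. Therefore $\|\sum_kg_k(\bar w)\|\le C\gamma\zeta$. By (16) and the strong monotonicity of $\sum_kg_k$, we get $\|\bar w-w^\star\|\le C\gamma\zeta$. This proves (9).

**Convergence.** We use the inverse-probability norm from the analysis of random coordinate iterations [19]. Let $\tilde z=\boldsymbol z_i-z^\mu$ and $\boldsymbol\Phi_i=\sum_e\tilde z_e^2/q_e$, where $q_e$ is the probability that both ends of arc $e$ are active. Then $q\boldsymbol\Phi_i\le\|\tilde z\|^2\le\boldsymbol\Phi_i$. Whatever the correlations between arcs, (13) gives

$$
\mathbb E[\boldsymbol\Phi_{i+1}\mid\boldsymbol z_i,\boldsymbol r_i]
=\boldsymbol\Phi_i-2\eta\tilde z^{\mathsf T}\boldsymbol r_i+\eta^2\|\boldsymbol r_i\|^2.
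\tag{17}
$$

Now condition on $\boldsymbol z_i$ only, and put $v_0=\sigma^2+\gamma^2\zeta^2$. By (9), $v:=\sum_{k=1}^Kv_k\le C(v_0+\|\tilde z\|^2)$. From (8), (15) and Young's inequality,

$$
2\gamma|\tilde z^{\mathsf T}U^{\mathsf T}\mathbb E\boldsymbol\xi|
\le\tfrac12c_1\mathcal E(\tilde z)+C\gamma^3v/T,
\qquad
\mathbb E\|\boldsymbol r_i\|^2\le C\mathcal E(\tilde z)+C\gamma^2v/T.
$$

Insert these bounds and (14) into (17). Since $\gamma^2\|\tilde z\|^2\le\gamma\mathcal E(\tilde z)$ and $\gamma^2/T=\gamma\mu$, we find for $\eta\le1$ that

$$
\mathbb E[\boldsymbol\Phi_{i+1}\mid\boldsymbol z_i]
\le\boldsymbol\Phi_i-\eta\big(\tfrac32c_1-C\eta-C\gamma\big)\mathcal E(\tilde z)+C\eta\gamma\mu v_0.
$$

Choose $\eta$ and $\gamma_0$ so that the parenthesis is at least $c_1$ and $c_1\eta\gamma_0<1$. Because $\mathcal E(\tilde z)\ge\gamma q\boldsymbol\Phi_i$,

$$
\mathbb E\boldsymbol\Phi_{i+1}\le(1-c_1\eta q\gamma)\,\mathbb E\boldsymbol\Phi_i+C\eta\gamma\mu v_0.
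$$

Iterating and returning to $x=Vz$ proves (10). Here $\|V^{-1}\|\le C$, since (6) gives $\|z^\perp\|\le C\|Vz\|$ and $\epsilon\mathcal Iu=Vz-Vz^\perp$.

With exact gradients, $\boldsymbol\xi=0$ and the last term disappears. The test problems in (3) have exact gradients and $\zeta^2=K(K-1)$, so the bound on the drift follows from (9). ∎

## Appendix D: Proof of Theorem 2

The first two steps are also used in Appendix E.

**Step 1: From drift to determinants.** In each case that we consider, the mean of (2) obeys

$$
\bar x_{i+1}=\bar x_i-E(\rho)\bar x_i+\Gamma(\rho)\theta,\qquad
E(\rho)=\sum_\alpha\rho_\alpha E^\alpha,\quad
\Gamma(\rho)=\sum_\alpha\rho_\alpha\Gamma^\alpha,
$$

with $E^\alpha,\Gamma^\alpha$ supported on the group $\alpha$. The parameters $\rho$ are chosen as follows.

- For part (a), the active set equals the group $\alpha$ with probability $\rho_\alpha>0$, where $\sum_\alpha\rho_\alpha<1$, and is empty otherwise. Here $E^\alpha=E_\alpha$ and $\Gamma^\alpha=\Gamma_\alpha$.
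- For part (b), $\rho_\alpha=q_\alpha$ ranges over a closed box with nonempty interior.
- For Theorem 3, $\rho_\alpha=\prod_{k\in\alpha}q_k$, with all $q_k\in(0,1)$.

Suppose the drift is $\beta<1$. Since the mean state is bounded, averaging its recursion over time shows that $\Gamma(\rho)\theta$ lies in the range of $E(\rho)$. Every solution of $Ex=\Gamma\theta$ is an initial state from which the mean never moves. For the test problems in (3), the estimates of every such solution are therefore within $\beta$ of $u$.

Choose a parameter at which $E$ has the largest rank, and select a nonsingular square submatrix $E'$ of that size. Let $n_k'\le n_k$ be the number of its columns that belong to agent $k$. Let $\Gamma_k'$ be block column $k$ of $\Gamma$, restricted to the selected rows. Let $R_v'$ be the matrix of $x\mapsto R_vx_v$, restricted to the selected columns. For $v\ne k$, define

$$
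P(\rho)=\det E',\qquad
P_{vk}(\rho)=\det\begin{bmatrix}E'&K\Gamma_k'\\-R_v'&0\end{bmatrix}.
$$

These are homogeneous polynomials of the same degree, and $P\ne0$.

At an admissible parameter with $P(\rho)\ne0$, the selected columns span the range of $E$. There is then an equilibrium supported on those columns. Its estimate at agent $v\ne k$ is $\Omega_{vk}u$, where $\Omega_{vk}=KR_v'(E')^{-1}\Gamma_k'$. Thus $\|\Omega_{vk}-I\|\le\beta$. The Schur complement formula gives $P_{vk}=P\det\Omega_{vk}$, and hence

$$
(1-\beta)^M|P|\le|P_{vk}|,\qquad
|P_{vk}-P|\le\big((1+\beta)^M-1\big)|P|.
\tag{18}
$$

By continuity, (18) holds at all admissible parameters.

**Step 2: From monomials to multigraphs.** For a monomial $\rho^m=\prod_\alpha\rho_\alpha^{m_\alpha}$, put $m(W)=\sum_{\alpha\subseteq W}m_\alpha$. Consider the inequality

$$
m(W)\le n'(W)-M.
\tag{19}
$$

*Claim 1. Every monomial of $P_{vk}$ satisfies (19) whenever $v\in W$ and $k\notin W$.*

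A variable $\rho_\alpha$ with $\alpha\subseteq W$ occurs only in the $n'(W)$ columns of $E'$ that belong to $W$. It does not occur in $\Gamma_k'$, because $k\notin\alpha$. In every nonzero term of the determinant, $M$ of the columns belonging to $v$ are matched to the constant bottom rows. At most $n'(W)-M$ columns remain to supply these variables, which proves the claim.

*Claim 2. If some monomial of $P$ satisfies (19) for all nonempty proper $W$, then $n$ is feasible.*

Choose a term in the full expansion of $\det E'$ that produces this monomial. It assigns to each column a group containing the agent to which that column belongs. For each column of agent $k$ that is assigned a link $\{k,\ell\}$, draw an arc $k\to\ell$. At most $n_k$ arcs leave $k$. Of the $n'(W)$ columns belonging to $W$, exactly $m(W)$ are assigned groups inside $W$. Each of the others gives an arc leaving $W$, and by (19) there are at least $M$ of them. This proves the claim.

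In particular, **if one monomial occurs in $P$ and in every $P_{vk}$, then $n$ is feasible.**

**Step 3: Part (a).** By homogeneity, (18) holds for all positive $\rho$. Fix a nonempty proper $W$, and agents $v\in W$ and $k\notin W$. Choose a positive $\rho$ at which the part of $P$ of highest degree in $\{\rho_\alpha:\alpha\subseteq W\}$ is nonzero. Multiply these variables by $t$ and let $t\to\infty$.

The first inequality in (18) shows that the degree of $P$ in these variables is at most that of $P_{vk}$. By Claim 1, every monomial of $P$ satisfies (19). Since $W$ was arbitrary, Claim 2 makes $n$ feasible, a contradiction.

**Step 4: Part (b).** Let $\|\cdot\|_{\rm c}$ denote the largest absolute coefficient of a polynomial. On polynomials of degree at most $\sum_kn_k$, it is equivalent to the supremum norm on the box. Hence (18) gives

$$
\|P_{vk}-P\|_{\rm c}\le\kappa\big((1+\beta)^M-1\big)\|P\|_{\rm c},
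$$

where $\kappa$ does not depend on the rule.

Since $n$ is not feasible, a monomial with the largest absolute coefficient in $P$ is absent from some $P_{vk}$. For that pair, the left side is at least $\|P\|_{\rm c}$. The result follows with $\beta_0=\min\{1,(1+1/\kappa)^{1/M}-1\}$. ∎

## Appendix E: Proof of Theorem 3

Apply Step 1 of Appendix D. A hat denotes the substitution $\rho_\alpha=\prod_{k\in\alpha}q_k$. We use the elementary fact that a polynomial bounded in absolute value by a multiple of $q_k^j$ on $(0,1)^K$ is divisible by $q_k^j$.

In the determinant $\widehat P_{vk}$, the $n_k'$ columns of agent $k$ and the last $M$ columns are each divisible by $q_k$. The bottom rows vanish in these columns because $v\ne k$. The first inequality in (18) therefore implies that

$$
\prod_kq_k^{\,n_k'+M}\quad\text{divides the nonzero polynomial }\widehat P.
\tag{20}
$$

**Part (a).** No group contains two agents of $Z$. In the variables $\{q_k:k\in Z\}$, a column of $\widehat E'$ thus has degree at most one, and it has degree zero unless it belongs to $Z\cup\partial Z$. Comparing degrees in (20) gives

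$$
n'(Z)+M|Z|\le n'(Z)+n'(\partial Z),
$$

which proves (a).

**Part (b).** Each $R_v$ is now square. It is invertible because it is a left factor of the invertible matrix $\Omega_{vk}$. A nonzero vector in the kernel of $\widehat E$ would therefore give equilibria with arbitrarily large estimates. Hence $\widehat E$ is invertible throughout $(0,1)^K$, so $E'=E$ and $n_k'=M$.

The entries of $\widehat E$ have degree at most two, so $\deg\widehat P\le2KM$. By (20), $\widehat P$ is a nonzero constant times $\prod_kq_k^{2M}$.

The matrix $X=\widehat E^{-1}\widehat\Gamma$ is bounded on $(0,1)^K$, since the drift is finite and every $R_v$ is invertible. By Cramer's rule, each entry of $\widehat PX$ is a polynomial of degree at most $2KM$. Boundedness of $X$ makes this polynomial divisible by $\prod_kq_k^{2M}$. Therefore $X$ is constant.

Distinct groups give distinct monomials $\prod_{k\in\alpha}q_k$. Comparing coefficients in $\widehat EX=\widehat\Gamma$ yields $E^\alpha X=\Gamma^\alpha$ for every group $\alpha$. Thus $E(\rho)X=\Gamma(\rho)$ for unrestricted $\rho$. Writing $X_{vk}$ for the $(v,k)$ block of $X$, we obtain the polynomial identity

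$$
P_{vk}(\rho)=\det(KR_vX_{vk})\,P(\rho).
$$

The constant factor is nonzero by (18). Every monomial of $P$ therefore occurs in every $P_{vk}$, and Step 2 of Appendix D shows that $n$ is feasible. ∎

## Appendix F: Proof of Theorem 4

We use a continuous version of the cut-and-paste arguments for silent self-stabilization [20], in the spirit of dimension bounds for message spaces [21].

Suppose $n(W)<pM$. Choose one agent in each of the $p$ components of $G-W$. The data supported on these agents with $\max_k\|\theta_k\|=1$ form a centrally symmetric topological sphere of dimension $pM-1$. By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^{n(W)}$ takes equal values at two opposite points. Hence there is a $\theta$ on the sphere for which $x(\theta)$ and $x(-\theta)$ agree on $W$.

Take a component $H$ whose chosen agent has $\|\theta_k\|=1$. Use the states and data of $(x(-\theta),-\theta)$ on $H$, and those of $(x(\theta),\theta)$ elsewhere. Every group either lies in $H\cup W$ or avoids $H$. The resulting state is therefore at rest for the resulting data.

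The estimates on $W$ have not changed, while the minimizer has moved by $2/K$. Both data vectors have $\max_k\|\theta_k\|=1$, so this contradicts (12). Thus $n(W)\ge pM$.

For the last assertion we use Win's theorem [22]. For an integer $r\ge3$, a connected graph has a spanning tree of maximum degree at most $r$ if removing any set $W$ leaves at most $(r-2)|W|+2$ components. With $\bar n=\max_kn_k$, the bound just proved verifies this hypothesis for $r=\lceil\bar n/M\rceil+2$. Placing $M$ arcs in each direction on each link of the tree gives a feasible allocation with largest entry at most $rM<\bar n+3M$. ∎
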